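# A Sharp Robbins–Monro Condition for Matrix Learning Rates on Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online gradient descent is studied on smooth convex costs that attain their minimum in $\mathbb R^d$, $d\ge2$, under a second moment condition on the noise. The learning rates are symmetric matrices with eigenvalues in $[\gamma_t/\kappa_t,\gamma_t]$, where $\gamma_t\le1$ satisfies the Robbins–Monro conditions and $\kappa_t$ is nondecreasing. The cost tends to its minimum for all such problems and matrices if and only if
$$\sum_t \frac{\gamma_t}{1+\gamma_0+\dots+\gamma_{t-1}}\;\kappa_t^{-d/(2d+4)}=\infty .$$
For $\gamma_t=(t+1)^{-p}$ with $1/2<p<1$, the condition number may therefore grow like $(\log t)^{2+4/d}$, but not like any higher power of $\log t$. With exact gradients, the worst-case error after any number of iterations is also determined, up to dimension-dependent constants in its logarithm.

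## 1 Introduction

Scalar learning rates are traditionally required to have a divergent sum and a convergent sum of squares (Robbins and Monro, 1951). Bottou (1998) proves the convergence of a general online gradient algorithm under these conditions. Commenting on costs with a single minimum, he proposes to cover learning rate matrices $\Gamma_t$ by requiring
$$\sum_t\lambda_{\min}(\Gamma_t)=\infty,\qquad \sum_t\lambda_{\max}(\Gamma_t)^2<\infty. \tag{1.1}$$

Later work developed this proposal in two directions. Sunehag et al. (2009) prove convergence to the minimum when the condition numbers are bounded, the minimum is unique, and the gradient can only be small where the cost is nearly minimal. Other authors let the condition numbers grow and study stationarity (Patel, 2020) (Leluc and Portier, 2020) (Patel, Zhang and Tian, 2022). The last of these papers shows that, under (1.1), the parameters either approach stationary points or diverge. Divergent parameters can have a vanishing gradient and a poor cost, even when the cost is convex.

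Unbounded level sets are common in learning, for instance with a squared hinge loss on separable data. Scalar learning rates cope with them without further assumptions. Variable metric theory handles them by imposing summability conditions on the changes of the metric (Combettes and Vũ, 2013) (Bonettini and Prato, 2015) (Salzo, 2017). The smooth convex counterexamples of Bolte and Pauwels (2022) show that several descent methods can have nonconvergent parameters. Our question concerns the value of the cost.

The present work finds the condition that replaces (1.1) for smooth convex costs attaining their minimum, given a nondecreasing bound on the condition numbers. It is necessary and sufficient, it is much stronger than (1.1), and it depends on the dimension. The lower bounds are worst-case statements over all matrices with the prescribed eigenvalue bounds. They limit every analysis based on those bounds alone, but do not show that a particular quasi-Newton rule fails.

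Section 2 states the results and section 3 applies them to usual schedules. Sections 4 and 5 prove the upper and lower bounds. The proofs do not rely on the comment sections.

## 2 A Framework for Matrix Learning Rates

### 2.1 Costs and Updates

Let $d\ge2$. A *cost* is a convex function $C:\mathbb R^d\to\mathbb R$ that attains its minimum and has an $L$-Lipschitz gradient. After a translation, we assume that $\min C=C(0)=0$. There may be other minima. We use the standard inequalities
$$C(w)\le\langle\nabla C(w),w\rangle,\qquad |\nabla C(w)|^2\le 2L\,C(w). \tag{2.1}$$

The algorithm draws independent, identically distributed events $z_t$ and computes
$$w_{t+1}=w_t-\Gamma_t H(z_t,w_t),\qquad t=0,1,\dots \tag{2.2}$$
The *update term* satisfies, for some constants $A$ and $B$,
$$\mathbf E_z H(z,w)=\nabla C(w),\qquad \mathbf E_z|H(z,w)|^2\le A+B\,C(w). \tag{2.3}$$
The *batch* algorithm is the case $H(z,w)=\nabla C(w)$.

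### 2.2 Schedules

A *schedule* is a pair of deterministic sequences such that
$$0<\gamma_t\le1,\qquad \sum_t\gamma_t=\infty,\qquad 1\le\kappa_0\le\kappa_1\le\cdots$$
The matrices $\Gamma_t$ are *admissible* when they are symmetric, are determined by the information $\mathcal P_t$ available before drawing $z_t$, and have their eigenvalues in $[\gamma_t/\kappa_t,\gamma_t]$. Define
$$\theta\triangleq\frac d{2d+4},\qquad S_t\triangleq1+\sum_{s<t}\gamma_s,\qquad Z(s,T)\triangleq\sum_{s\le t<T}\frac{\gamma_t}{S_t}\,\kappa_t^{-\theta},$$
$$\Lambda_T\triangleq\min_{0\le s\le T}\Big\{\log S_s+Z(s,T)^{1+2/d}\Big\}. \tag{2.4}$$
Choosing $s=T$ gives $\Lambda_T\le\log S_T$. Since $S_s\to\infty$, we have $\Lambda_T\to\infty$ whenever $Z(0,\infty)=\infty$.

### 2.3 Results

**Theorem 1.** *Consider a schedule with $\sum\gamma_t^2<\infty$.*

*i) If $Z(0,\infty)=\infty$, then $C(w_t)\to0$ almost surely, for every cost, update term, starting point and admissible sequence of matrices.*

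*ii) If $Z(0,\infty)<\infty$, there are a cost, a starting point and deterministic admissible matrices for which the batch algorithm satisfies $\liminf C(w_t)>0$.*

The quantity $\Lambda_T$ also measures the number of correct digits that a schedule guarantees. Let $\mathcal E_T$ be the supremum of $C(w_T)$ over all batch runs with $L\le1$, $|w_0|\le1$ and admissible matrices.

**Theorem 2.** *There is a constant $K$, depending only on $d$, such that for every schedule and every $T$,*
$$K^{-1}e^{-K\Lambda_T}\;\le\;\mathcal E_T\;\le\;K\,e^{-\Lambda_T/K}. \tag{2.5}$$
*If moreover $\sum\gamma_t^2S_t^{2\beta}<\infty$ for some $\beta>0$, every online run with admissible matrices almost surely satisfies $C(w_T)\le K'e^{-\Lambda_T/K'}$ for all $T$, with a finite random $K'$.*

## 3 Examples

### 3.1 Polynomial Learning Rates

Let $\gamma_t=(t+1)^{-p}$ with $1/2<p<1$, and let $\kappa_t=\log^q(t+3)$ with $q\ge0$. Conditions (1.1) hold for every $q$. So does the further condition $\gamma_t\kappa_t\to0$ used in (Patel, Zhang and Tian, 2022).

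Here $\gamma_t/S_t\asymp1/(t+1)$. When $q\theta<1$, both $Z(0,T)$ and $Z(\lceil\sqrt T\rceil,T)$ have order $(\log T)^{1-q\theta}$, while $\log S_s\asymp\log T$ for $\sqrt T\le s\le T$. When $q\theta=1$, we split the minimum (2.4) at $\log s=\sqrt{\log T}$ instead. Four regimes appear.

| Exponent $q$ | Worst-case error $\mathcal E_T$ as $T\to\infty$ |
|---|---|
| $q\le 4/d$ | $T^{-\Theta(1)}$ |
| $4/d<q<2+4/d$ | $\exp\big(-\Theta((\log T)^{1+2/d-q/2})\big)$ |
| $q=2+4/d$ | $\exp\big(-\Theta((\log\log T)^{1+2/d})\big)$ |
| $q>2+4/d$ | bounded away from zero |

For instance, $\kappa_t=\log^3(t+3)$ guarantees convergence in dimensions two, three and four, but not in dimension five.

### 3.2 Harmonic Learning Rates

With $\gamma_t=1/(t+1)$, the ratio $\gamma_t/S_t$ has order $1/(t\log t)$. The critical growth of $\kappa_t$ becomes $(\log\log t)^{2+4/d}$. Condition numbers of order $(\log\log t)^5$ can already prevent convergence in the plane, although (1.1) holds.

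### 3.3 Constant Bounds

Let $\gamma_t=1$ and $\kappa_t=\kappa$, and write $\ell=\log(T+1)$. Splitting (2.4) at $\log S_s=\ell/2$ gives $\Lambda_T\asymp\min\{\ell,\ \ell^{1+2/d}/\sqrt\kappa\}$. For every $\varepsilon$ below a constant depending only on $d$, the number of batch iterations needed to guarantee an error $\varepsilon$ is therefore
$$\exp\Theta\Big(\log\tfrac1\varepsilon+\big(\sqrt\kappa\,\log\tfrac1\varepsilon\big)^{d/(d+2)}\Big),$$
with constants depending only on $d$. A fixed matrix with the same eigenvalue bounds needs $O(\kappa/\varepsilon)$ iterations. Varying matrices can need $\exp\Theta(\kappa^{1/4})$ iterations to reach a fixed accuracy with only two parameters.

## 4 Convergence

A convex cost can only have a small gradient at a high level far from the minimum. The decrease of the cost limits how fast the parameters can get there. Convexity also forces the gradient directions met along the way to be separated, and the dimension limits the room available for them.

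In this section, $K$ denotes constants that depend only on $d$ and on the number $M$ introduced below, unless stated otherwise.

### 4.1 A Packing Inequality

The following argument surrounds each point with a ball and counts caps. This device comes from the approximation of convex bodies (Dudley, 1974) (Bronshtein and Ivanov, 1975).

**Lemma 3.** *Consider finite sequences of vectors $n_i$ with $|n_i|_\infty=1$, unit vectors $u_i$, and numbers $0<\psi_i\le\sqrt d$. If $\langle n_i-n_j,u_i\rangle\ge\psi_i$ for all $j<i$, then $\sum_i\psi_i^{d/2}\le K$.*

*Proof.* The cube has $2d$ facets, so we may assume that all the $n_i$ lie in one of them. Let $\Pi$ be its hyperplane. The first index contributes at most $d^{d/4}$. For every other index, the component of $u_i$ parallel to $\Pi$ is nonzero, and replacing $u_i$ by this component, normalized, preserves the hypothesis. Put $R=\sqrt d$ and consider the caps
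$$\{y\in\Pi:\ |y-n_i|\le R,\ \ \langle y-n_i,u_i\rangle>R-\psi_i\}.$$
If $j<i$ and $|y-n_j|\le R$, then $\langle y-n_i,u_i\rangle\le R-\psi_i$. The caps are therefore disjoint, and they lie within distance $2R$ of the origin. Cap $i$ contains a cone of height $\psi_i$ over a $(d-2)$-dimensional ball of radius $\sqrt{\psi_i}$. Its volume in $\Pi$ is thus at least $\psi_i^{d/2}/K$. ∎

### 4.2 A Deterministic Estimate

Write $g_t\triangleq\nabla C(w_t)$ and $D_t\triangleq\langle g_t,\Gamma_tg_t\rangle$. Admissibility gives
$$\frac{\gamma_t}{\kappa_t}|g_t|^2\le D_t,\qquad |\Gamma_tg_t|^2\le\gamma_tD_t. \tag{4.1}$$

**Proposition 4.** *Let $M\ge1$, $\lambda\ge1$ and $s_0\le T$. Assume that some numbers $V_0,\dots,V_T$ and the iterates satisfy*
$$V_0\le M,\qquad V_T\ge e^{-\lambda},\qquad V_{t+1}\le V_t-D_t/2\quad(t<T), \tag{4.2}$$
$$V_t/2\le C(w_t)\le2V_t\quad(s_0\le t\le T), \tag{4.3}$$
$$|w_t|\le M+\sum_{s<t}|\Gamma_sg_s|\quad(t\le T). \tag{4.4}$$
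*Then $\Lambda_T\le K(\lambda+\log S_{s_0})$.*

**Step a.** We divide time into blocks and bound the size of the parameters. Let $t_k$ be the first $t$ with $S_t\ge4^k$, and let $I_k=[t_k,t_{k+1})$. Since $4^k\le S_{t_k}<4^k+1$,
$$2\cdot4^k\le\sum_{t\in I_k}\gamma_t\le4^{k+1}. \tag{4.5}$$
Let $k^*$ be the largest index with $t_{k^*}\le T$. Put $v_k=V_{t_k}$ for $k\le k^*$, and $\varepsilon_k=1-v_{k+1}/v_k$ for $k<k^*$. By (4.2),
$$\sum_{t\in I_k}D_t\le2\varepsilon_kv_k,\qquad \sum_{k<k^*}\varepsilon_k\le\log\frac{v_0}{v_{k^*}}\le K\lambda. \tag{4.6}$$

Call $k<k^*$ *regular* when
$$v_j\le2^{k+1-j}\,v_{k+1}\quad\text{for all }j\le k. \tag{4.7}$$
We count these indices as in the rising sun lemma. The sequence $\log_2(2^kv_k)$ has increments at most one, and its running maximum can increase from $k$ to $k+1$ only if $k$ is regular. There are thus at least $k^*-\log_2(v_0/v_{k^*})$ regular indices. The number $b$ of irregular ones is at most $K\lambda$.

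Let $m$ be the smallest integer with $m\ge2\lambda$ and $t_m\ge s_0$, so that $m\le K(\lambda+\log S_{s_0})$. Let $J$ be the set of regular indices $k\ge m$. For $k\in J$, let $W_k$ be an iterate of block $I_k$ with the smallest gradient norm, and let $G_k=\nabla C(W_k)$. Relations (4.1), (4.4), (4.5), (4.6) and the Cauchy–Schwarz inequality give
$$|W_k|\le M+K\sum_{j\le k}2^j\sqrt{\varepsilon_jv_j}.$$
Since $k\ge2\lambda$, we have $2^{k/2}\sqrt{v_k}\ge1$. Using (4.7) and $v_{k+1}\le v_k$,
$$\rho_k\triangleq\frac{|W_k|}{2^k\sqrt{v_k}}\le K\Big(2^{-k/2}+\sum_{j\le k}2^{-(k-j)/2}\sqrt{\varepsilon_j}\Big).$$
Young's convolution inequality and (4.6) then yield
$$\sum_{k\in J}\rho_k^2\le K\lambda. \tag{4.8}$$

**Step b.** We show that the gradients $G_k$ cannot be small too often. They are nonzero because $C(W_k)>0$. For $k\in J$, define
$$n_k\triangleq\frac{G_k}{|G_k|_\infty},\qquad h_k\triangleq\langle n_k,W_k\rangle,\qquad \psi_k\triangleq\frac{h_k}{|W_k|},\qquad X_k\triangleq\frac{h_k}{2^k\sqrt{v_k}}=\rho_k\psi_k .$$
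By (4.3) and (4.7), $C(W_k)\ge v_{k+1}/2\ge v_k/4$. Hence (2.1) gives
$$h_k\ge\frac{v_k}{4|G_k|}>0. \tag{4.9}$$
For $j<k$ in $J$, relation (4.3) and the monotonicity of $V_t$ give $C(W_k)\le4C(W_j)$. By convexity and (2.1),
$$\langle G_j,W_k\rangle\le\langle G_j,W_j\rangle+C(W_k)-C(W_j)\le4\langle G_j,W_j\rangle,$$
that is, $\langle n_j,W_k\rangle\le4h_j$.

Declare the first element of $J$ a *record*. A later $k\in J$ is a record when $h_k>8h_j$, where $j$ is the latest record before $k$. Any two records $j<k$ satisfy
$$\Big\langle n_k-n_j,\frac{W_k}{|W_k|}\Big\rangle\ge\frac{h_k-4h_j}{|W_k|}\ge\frac{\psi_k}2 .$$
By lemma 3, the sum of $\psi_k^{d/2}$ over the records is at most $K$. Let $r=2d/(d+4)$, so that $1/r=1/2+2/d$. By Hölder's inequality and (4.8), the sum of $X_k^r$ over the records is at most $K\lambda^{r/2}$.

If $k\in J$ is not a record and $j$ is the latest record before it, then $h_k\le8h_j$, and (4.7) gives $X_k\le8\sqrt2\;2^{-(k-j)/2}X_j$. Summing these geometric series,
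$$\sum_{k\in J}X_k^r\le K\lambda^{r/2}. \tag{4.10}$$

**Step c.** We compare this bound with the schedule. Let $\alpha_k\triangleq4^{-k}\sum_{t\in I_k}\gamma_t/\kappa_t$. For $k\in J$, relations (4.1) and (4.6) give $4^k\alpha_k|G_k|^2\le2\varepsilon_kv_k$. With (4.9), this becomes $\alpha_k\le32\,\varepsilon_kX_k^2$. Since $2\theta/(1-\theta)=r$, Hölder's inequality gives
$$\sum_{k\in J}\alpha_k^\theta\le K\Big(\sum_{k\in J}\varepsilon_k\Big)^\theta\Big(\sum_{k\in J}X_k^r\Big)^{1-\theta}\le K\lambda^{2\theta}. \tag{4.11}$$

We now use the monotonicity of $\kappa_t$. We have $\alpha_k\ge1/\kappa_{t_{k+1}}$, this lower bound is nonincreasing in $k$, and $J$ omits at most $b$ indices of $[m,k^*)$. Therefore
$$\sum_{k=m+b+1}^{k^*}\kappa_{t_k}^{-\theta}\le K\lambda^{2\theta}.$$
Let $s=t_{m+b+1}$, so that $\log S_s\le K(\lambda+\log S_{s_0})$. If $s>T$, then $\Lambda_T\le\log S_T\le\log S_s$. Otherwise (4.5) and the last display give $Z(s,T)\le K\lambda^{2\theta}$. Since $2\theta(1+2/d)=1$, the proposition follows from (2.4). ∎

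### 4.3 Batch Convergence

Consider a batch run with $L\le1$ and $|w_0|\le1$, so that $C(w_0)\le1/2$. Smoothness and (4.1) give $C(w_{t+1})\le C(w_t)-D_t/2$. If $C(w_T)>0$, apply proposition 4 with $V_t=C(w_t)$, $M=1$, $s_0=0$ and $\lambda=1+\log(1/C(w_T))$. The conclusion $\Lambda_T\le K\lambda$ is the upper bound in (2.5).

### 4.4 Online Convergence

Assume that $\sum\gamma_t^2S_t^{2\beta}<\infty$ for some $\beta\ge0$. Write $H_t=H(z_t,w_t)$ and $U_t=\Gamma_t(H_t-g_t)$. Smoothness gives
$$C(w_{t+1})\le C(w_t)-D_t+\xi_t,\qquad \xi_t\triangleq-\langle g_t,U_t\rangle+\tfrac L2\gamma_t^2|H_t|^2. \tag{4.12}$$
A nonnegative adapted process $Y_t$ converges almost surely if $\mathbf E(Y_{t+1}\mid\mathcal P_t)\le(1+a_t)Y_t+a_t$ for summable numbers $a_t\ge0$ (Robbins and Siegmund, 1971). By (2.3) and (4.12), this applies to $C(w_t)$. The sequences $g_t$ and $\mathbf E(|H_t|^2\mid\mathcal P_t)$ are then almost surely bounded.

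A martingale with summable conditional variances converges almost surely. So does a nonnegative series with summable conditional expectations. Hence $\sum U_t$ and $\sum S_t^\beta\xi_t$ converge almost surely. Fix an outcome for which all this holds. By Abel summation, $R_t\triangleq\sum_{s\ge t}\xi_s$ exists and $S_t^\beta R_t\to0$.

Put $V_t=C(w_t)+R_t$, so that $V_{t+1}\le V_t-D_t$. Choose $M\ge1$ so large that $V_0\le M$, that (4.4) holds, and that $|R_t|\le MS_t^{-\beta}$ for all $t$. Suppose that $\lambda\ge1$ and $s_0$ satisfy
$$C(w_T)\ge2e^{-\lambda},\qquad |R_t|\le e^{-\lambda}/2\quad\text{for all }t\ge s_0 .$$
If $s_0\le T$, then $V_t\ge V_T\ge e^{-\lambda}\ge2|R_t|$ for $s_0\le t\le T$, so (4.2) and (4.3) hold. If $s_0>T$, then $\Lambda_T\le\log S_{s_0}$. In both cases,
$$\Lambda_T\le K(\lambda+\log S_{s_0}). \tag{4.13}$$

First take $\beta=0$. If $\lim C(w_t)>0$, a single pair $(\lambda,s_0)$ works for all large $T$. Then $\Lambda_T$ is bounded, which forces $Z(0,\infty)<\infty$. This proves theorem 1(i).

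Next take $\beta>0$. When $C(w_T)>0$, let $\lambda=\max\{1,\log(2/C(w_T))\}$ and let $s_0$ be the first $t$ with $S_t^\beta\ge2Me^\lambda$. Then (4.13) gives $\Lambda_T\le K'\lambda$, where $K'$ depends on $d$, $M$ and $\beta$. Since $C(w_T)$ is bounded, enlarging $K'$ proves the last assertion of theorem 2.

### Comments

Inequality (4.11) holds path by path and does not use the monotonicity of $\kappa_t$. It omits at most $m+b$ of the blocks $k<k^*$, each with $\alpha_k\le4$. By concavity, block $k$ contributes at most $4\alpha_k^\theta$ to $Z(0,\infty)$. In theorem 1(i) we may therefore take for $\kappa_t$ the observed ratio $\gamma_t/\lambda_{\min}(\Gamma_t)$. The cost tends to zero almost surely on the event that the resulting series diverges.

## 5 Lower Bounds

We build a cost with a level set along which the gradient decreases as fast as lemma 3 permits. The matrices then steer the parameters along this level set. In this section, $K$ denotes constants depending only on $d$.

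### 5.1 Steering

The next criterion is a discrete relative of the energy dissipation description of gradient flows (Ambrosio, Gigli and Savaré, 2005).

**Lemma 5.** *If two points $w_t$ and $w_{t+1}$ satisfy*
$$C(w_t)-C(w_{t+1})\;\ge\;\frac{\gamma_t}{\kappa_t}|\nabla C(w_t)|^2+\frac{|w_{t+1}-w_t|^2}{\gamma_t}, \tag{5.1}$$
*then $w_{t+1}=w_t-\Gamma_t\nabla C(w_t)$ for some admissible $\Gamma_t$.*

*Proof.* Write $a=\gamma_t/\kappa_t$, $b=\gamma_t$, $g=\nabla C(w_t)$ and $v=w_t-w_{t+1}$. Convexity and (5.1) give $\langle g,v\rangle\ge a|g|^2+|v|^2/b$. If $g=0$, then $v=0$ and any admissible matrix works. Otherwise let $y=v-\frac{a+b}2g$. Then
$$|y|^2\le|v|^2-b\langle g,v\rangle+\tfrac{(a+b)^2}4|g|^2\le\tfrac{(b-a)^2}4|g|^2 .$$
Choose a reflection or identity matrix $O$ such that $y=\frac{|y|}{|g|}Og$. The matrix $\Gamma_t=\frac{a+b}2I+\frac{|y|}{|g|}O$ is symmetric, has its eigenvalues in $[a,b]$, and maps $g$ to $v$. ∎

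### 5.2 The Cost Function

**Lemma 6.** *Let $1\ge\omega_0\ge\omega_1\ge\dots\ge0$ satisfy $\sum\omega_j^{d/2}\le4$. There are vectors $n_j$ with $|n_j|\le K$, defining a cost*
$$F(w)\triangleq\frac12\sum_{j\ge0}4^{-j}\,\langle n_j,w\rangle_+^2, \tag{5.2}$$
*and a continuous path $P:[0,\infty)\to\mathbb R^d$ with $|P(0)|\le1$ and $F(P(\tau))=1/2$ for all $\tau$. On each interval $[i,i+1]$ with integer $i\ge0$,*
$$|P|+\operatorname{Lip}(P)\le K\,2^i/\omega_i,\qquad|\nabla F(P)|\le K\,2^{-i}. \tag{5.3}$$

Here $x_+=\max(x,0)$, and the first bound is void when $\omega_i=0$.

**Step a.** We arrange points in layers. When $\delta\le1$ is a power of $1/2$, list the grid $\{0,\delta,\dots,1\}^{d-2}$ in snake order, so that consecutive points are at distance $\delta$. For $d=2$ this grid is a single point. A *sweep* starts at some grid point and follows the list towards its farther end. A complete sweep visits at least $\delta^{2-d}/2$ distinct points.

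We define triples $(x_j,y_j,\delta_j)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, beginning a sweep at $(0,0,1)$. Triple $j+1$ is given by the first applicable rule.

i) If $\omega_{j+1}\le\delta_j^2/4$, it is $(x_j,\ y_j+\delta_j^2,\ \delta_j/2)$, and it begins a new sweep in the finer grid.

ii) If the current sweep is not complete, $x_{j+1}$ is its next point, while $y$ and $\delta$ are unchanged.

iii) Otherwise it is $(x_j,\ y_j+\delta_j^2,\ \delta_j)$, and it begins a new sweep.

By induction, $\omega_j\le\delta_j^2$ for all $j$.

The heights $y_j$ are bounded. Rule (i) adds at most $\sum_i4^{-i}$ in total. When a sweep of mesh $\delta$ ends with rule (iii), it has at least $\delta^{2-d}/2$ indices $j$, and each satisfies $\delta^d<2^d\omega_{j+1}^{d/2}$. The increase $\delta^2$ is thus at most $2^{d+1}$ times the sum of $\omega_{j+1}^{d/2}$ over this sweep. Hence $y_j\le4/3+2^{d+3}$.

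**Step b.** We lift these points to $\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. The vectors
$$u_i\triangleq\big(1,\ x_i,\ |x_i|^2+y_i\big),\qquad n_j\triangleq\big(\delta_j^2+y_j-|x_j|^2,\ 2x_j,\ -1\big)$$
have norm at most $K$, and
$$\langle n_j,u_i\rangle=\delta_j^2+y_j-y_i-|x_i-x_j|^2 .$$
The three rules give directly
$$\langle n_i,u_i\rangle=\delta_i^2,\qquad\langle n_i,u_{i+1}\rangle=0,\qquad\langle n_{i+1},u_i\rangle\ge0. \tag{5.4}$$
If $j<i$, then either both indices belong to one sweep, so that $y_i=y_j$ and $|x_i-x_j|\ge\delta_j$, or else $y_i\ge y_j+\delta_j^2$. If $j\ge i$, then $0\le y_j-y_i\le(j-i)\delta_i^2$ and $|x_j-x_i|\le(j-i)\delta_i$. Therefore
$$\langle n_j,u_i\rangle\le0\quad(j<i),\qquad|\langle n_j,u_i\rangle|\le(1+j-i)^2\delta_i^2\quad(j\ge i). \tag{5.5}$$

**Step c.** We join the lifted points. Let $p(\tau)$ interpolate linearly between the points $p(i)=2^iu_i/\delta_i^2$. Define
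$$c_j(\tau)\triangleq2^{-j}\langle n_j,p(\tau)\rangle,\qquad N(\tau)\triangleq\Big(\sum_jc_j(\tau)_+^2\Big)^{1/2},\qquad P(\tau)\triangleq\frac{p(\tau)}{N(\tau)} .$$
Let $\tau=i+\sigma$ with $0\le\sigma\le1$. By (5.4), $c_i=1-\sigma$ and $c_{i+1}\ge\sigma$. Thus $N\ge1/2$ and $N(0)\ge1$. It follows that $F(P)=1/2$ and $|P(0)|\le|u_0|=1$.

By (5.5), we have on this interval $c_j\le0$ for $j<i$, and
$$|c_j|+\operatorname{Lip}(c_j)\le K\,2^{i-j}(1+j-i)^2\quad\text{for }j\ge i.$$
Hence $N$ is $K$-Lipschitz. Since $\delta_{i+1}\ge\delta_i/2$, we also have $|p|+\operatorname{Lip}(p)\le K2^i/\delta_i^2\le K2^i/\omega_i$. This gives the first bound in (5.3). The second follows from
$$\nabla F(P)=N^{-1}\sum_{j\ge i}2^{-j}(c_j)_+\,n_j .\qquad∎$$

### 5.3 The Trajectory

**Proposition 7.** *Let $s$ be an integer with $0\le s\le T\le\infty$, and assume that $Z\triangleq\max\{1,Z(s,T)\}$ is finite. There is a batch run with $L\le1$, $|w_0|\le1$ and admissible matrices, and a finite $s_1\le T$, such that*
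$$C(w_t)\ge S_s^{-1}\exp\big(-KZ^{1+2/d}\big)\quad\text{for all integers }t\in[s_1,T]. \tag{5.6}$$

**Step a.** We fit the cost to the schedule. Define
$$\psi_t\triangleq Z^{-2/d}\kappa_t^{-1/(d+2)},\qquad\eta_t\triangleq Z^{2/d}\kappa_t^{-\theta}.$$
Both sequences are nonincreasing, with $\psi_t\le1$ and $\psi_t^2\eta_t\le1$. Moreover,
$$\kappa_t\psi_t^2\eta_t^2=1,\qquad\sum_{s\le t<T}\frac{\gamma_t}{S_t}\psi_t^{d/2}\le1,\qquad\sum_{s\le t<T}\frac{\gamma_t}{S_t}\eta_t\le Z^{1+2/d}. \tag{5.7}$$
Let $K_1\ge1$ be a constant, to be chosen in step (c). Until then, the constants $K$ do not depend on it. Let $s_1$ be the first $t\in[s,T)$ with $\eta_t\le1/(2K_1)$, or $s_1=T$ if there is none. By (5.7),
$$\log\frac{S_{s_1}}{S_s}\le\sum_{s\le t<s_1}\frac{\gamma_t}{S_t}\le2K_1Z^{1+2/d}. \tag{5.8}$$
In particular $s_1$ is finite, because $S_t\to\infty$.

Let $t(j)$ be the first $t\ge s_1$ with $S_t\ge4^{j-1}S_{s_1}$. Put $\omega_j=\psi_{t(j)}$ if $t(j)<T$, and $\omega_j=0$ otherwise. For $j\ge2$, the times $t\in[t(j-1),t(j))$ satisfy $\psi_t\ge\omega_j$, and their weights $\gamma_t/S_t$ sum to at least
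$$\frac{3\cdot4^{j-2}S_{s_1}-1}{4^{j-1}S_{s_1}}\ge\frac12 .$$
Thus (5.7) gives $\sum\omega_j^{d/2}\le2+2$, and lemma 6 provides $F$ and $P$. The Lipschitz constant of $\nabla F$ is at most $\sum4^{-j}|n_j|^2$, which is strictly smaller than some $K_0\ge1$ depending only on $d$. Our cost is
$$C\triangleq\mu F,\qquad\mu\triangleq\frac1{2K_0S_{s_1}} .$$
Its gradient has Lipschitz constant $L<1/(2S_{s_1})$.

**Step b.** We define the iterates from time $s_1$ on. Start with $h_{s_1}=1$ and $r_{s_1}=1/2$. For $s_1\le t<T$, set
$$h_{t+1}^2\triangleq\max\big\{h_t^2,\ \mu S_{t+1}\psi_{t+1}^2\eta_{t+1}\big\},\qquad\nu_t\triangleq\frac{K_1\mu\gamma_t}{\kappa_th_t^2},\qquad r_{t+1}\triangleq(1-\nu_t)r_t .$$
The iterates are
$$w_t\triangleq r_tP(\tau_t),\qquad\tau_t\triangleq\log_2h_t .$$

We have $h_t^2\ge\mu S_t\psi_t^2\eta_t$, including at $t=s_1$. With (5.7), this gives
$$\nu_t\le K_1\eta_t\gamma_t/S_t\le1/2. \tag{5.9}$$
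Since $\psi_t^2\eta_t$ is nonincreasing, it also gives $h_{t+1}^2/h_t^2\le S_{t+1}/S_t\le2$. Therefore
$$h_t^2\le S_t/S_{s_1},\qquad0\le\tau_{t+1}-\tau_t\le\gamma_t/S_t\le1. \tag{5.10}$$
When $h_{t+1}>h_t$, the maximum defining $h_{t+1}^2$ equals its second argument. Hence
$$\tau_{t+1}>\tau_t\quad\Longrightarrow\quad h_t^2\le2\mu S_t\psi_t^2\eta_t. \tag{5.11}$$

The interval $[\tau_t,\tau_{t+1}]$ is covered by the intervals $[i,i+1]$ with $i=\lfloor\tau_t\rfloor$ and $i=\lfloor\tau_t\rfloor+1$. Both indices satisfy $h_t/2\le2^i\le2h_t$. By (5.10), they satisfy $t(i)\le t$, and thus $\omega_i\ge\psi_t$. Bounds (5.3) and the homogeneity of $F$ now give
$$|\nabla C(w_t)|\le\frac{K\mu r_t}{h_t},\qquad|w_{t+1}-w_t|\le\frac{Kr_th_t}{\psi_t}\big(\nu_t+\tau_{t+1}-\tau_t\big). \tag{5.12}$$

**Step c.** We verify the steering criterion. Let $\Delta_t=\mu r_t^2\nu_t$. Since $C(w_t)=\mu r_t^2/2$, the left side of (5.1) is at least $\Delta_t/2$. By (5.10) and (5.12), the right side is at most $K$ times the sum of three terms. The first two are
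$$\frac{\gamma_t\mu^2r_t^2}{\kappa_th_t^2}=\frac{\Delta_t}{K_1},\qquad\frac{r_t^2h_t^2\nu_t^2}{\psi_t^2\gamma_t}=K_1\eta_t^2\,\Delta_t\le\frac{\Delta_t}{4K_1}.$$
The third is present only when $\tau_{t+1}>\tau_t$. By (5.11) and (5.7), it is then
$$\frac{r_t^2h_t^2\gamma_t}{\psi_t^2S_t^2}=\frac{\kappa_th_t^4}{K_1\mu^2\psi_t^2S_t^2}\,\Delta_t\le\frac{4\Delta_t}{K_1}.$$
A large enough $K_1$, depending only on $d$, makes (5.1) a strict inequality for all $s_1\le t<T$. Lemma 5 supplies the matrices.

For $t<s_1$, we take $\Gamma_t=\gamma_tI$ and work backwards. Let $w_t$ be the fixed point of the contraction $w\mapsto w_{t+1}+\gamma_t\nabla C(w)$. It satisfies the update rule, and $(1-\gamma_tL)|w_t|\le|w_{t+1}|$. Since $\sum_{t<s_1}\gamma_tL\le1/2$, we obtain $|w_0|\le2|w_{s_1}|\le1$.

Finally, (5.9) and (5.7) give
$$r_t\ge\tfrac12\exp\Big(-2\sum_{s_1\le u<t}\nu_u\Big)\ge\tfrac12\exp\big(-2K_1Z^{1+2/d}\big).$$
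Together with (5.8), this yields
$$C(w_t)=\frac{\mu r_t^2}2\ge\frac{\exp(-6K_1Z^{1+2/d})}{16K_0S_s},$$
which implies (5.6) because $Z\ge1$. ∎

Taking $s=0$ and $T=\infty$ proves theorem 1(ii). Taking $T$ finite and $s$ a minimizer in (2.4) proves the lower bound in (2.5). Both theorems are now established.

### Comments

The cost (5.2) is an ordinary learning problem. Let $e$ be the last basis vector. Since $\langle n_j,e\rangle=-1$, we have $\langle n_j,w\rangle_+=(1-\langle-n_j,w+e\rangle)_+$. Up to a translation and a constant factor, $C$ is the expected squared hinge loss of a linear classifier whose examples satisfy $yx=-n_j$ with probability proportional to $4^{-j}$. These examples are bounded, and $e$ separates them with margin one.

Theorem 1 does not contradict Bottou's comment in its own setting. A cost with a single minimum has bounded level sets, so its gradient stays away from zero wherever $C\ge c>0$, and (1.1) suffices. That convergence, however, need not be uniform over costs. For finite $T$, the finitely many strict inequalities (5.1) survive the addition of a small multiple of $|w|^2$ to $C$, and the backward construction can be repeated. The lower bound (2.5) therefore also holds over strongly convex costs, when no lower bound on their curvature is prescribed.

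## 6 Conclusion

For smooth convex costs attaining their minimum, and for nondecreasing bounds on the condition number, a single series decides whether eigenvalue bounds on the learning rate matrices guarantee convergence of the cost. Its exponent $d/(2d+4)$ comes from the volume of a cap in the space of gradient directions. The same series controls the worst-case error of the batch algorithm at every finite time.

The construction uses full matrices and a monotone bound $\kappa_t$. We have not determined the exact condition for diagonal matrices or for oscillating bounds, nor the sharp constants in (2.5).
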